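\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

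\title{Optimization on tensor networks under a multiplicity metric:\\ Gauss--Newton conditioning from diagonal blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block diagonal metrics are widely used to accelerate Riemannian methods for low-rank tensors, but little is known about their condition numbers for formats with loops or for overcomplete decompositions. We determine these numbers asymptotically for tensor networks on arbitrary graphs and hypergraphs, with Gaussian cores and weighted bonds, under an explicit cut condition. The exact block diagonal metric has condition number $(1+o(1))K$, where $K$ is the number of cores. We construct a new metric from the same diagonal blocks whose condition number is $1+o(1)$, as for the Gauss--Newton metric. For uniform weights the cut condition is sharp up to a polylogarithmic factor in the mode sizes. On every simple graph of bounded degree, it holds for arbitrarily ill-conditioned weights once the mode size exceeds the bond dimension by such a factor. For fixed $K$, the results persist in tensor completion with a number of entries nearly linear in the number of parameters, and gradient descent with unit stepsize converges locally with contraction factor $o(1)$.
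\end{abstract}

\noindent\textbf{Key words.} Riemannian optimization; product manifold; condition number; tensor network; tensor ring; tensor completion

\noindent\textbf{MSC codes.} 15A69; 60B20; 65F08; 65K05

\section{Introduction}
We study least-squares problems on a product of matrix spaces:
\begin{equation}\label{eq:problem}
\min_{x\in\M} f(x):=\frac1{2p}\|\mathrm{Proj}_\Omega(\tau(x)-T)\|_\F^2,\qquad \M=\M_1\times\cdots\times\M_K .
\end{equation}
Here $\tau$ contracts the cores $x_1,\dots,x_K$ of a tensor network, and the target $T$ is observed on a set $\Omega$ with sampling rate $p\in(0,1]$. The canonical polyadic (CP), Tucker, tensor train (TT) and tensor ring (TR) formats are of this form, as are projected entangled pair states (PEPS).

\paragraph{Related works and motivation}
Gao, Peng and Yuan~\cite{GPY} gave a framework for preconditioned metrics on product manifolds. It contains two choices for~\eqref{eq:problem}. Exact block diagonal preconditioning treats each core separately and is cheap; it has been used for CP, TT and TR completion~\cite{Dong,Cai,GPYring}. Gauss--Newton preconditioning has condition number one but couples all cores. Their experiments on tensor rings show a trade-off between the two, and they leave the condition numbers for tensor rings open.

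For matrices and Tucker tensors, scaled gradient descent converges at a rate that does not depend on the singular values of the target~\cite{Tong1,Tong2}. For trains there is an explicit formula for the tangent projector~\cite{LOV}. These results rest on orthogonal canonical forms, which loops destroy. The known geometry of networks with loops is mostly qualitative. The dimension formula of~\cite{BDG} and the quotient geometry of rings in~\cite{GPYquot} assume injective cores, that is, $n\ge r^\Delta$ for mode size $n$, bond dimension $r$ and degree $\Delta$. Cheng~\cite{ChengWGS} describes the tangent space exactly at weighted graph states, and the generic kernel on certain lattices with $n=r$. For CP, Uschmajew~\cite{Usch} proved local convergence of alternating least squares (ALS) under a nondegeneracy assumption. Quantitative rates are known for incoherent factors~\cite{Hu}, and for rank-one updates on random third-order tensors of rank $o(n^{3/2})$~\cite{AGJ}. This leads to the following question.
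\begin{center}
\emph{Can a metric built from the diagonal blocks alone\\ match the Gauss--Newton metric, even in the presence of loops?}
\end{center}
The matrix case suggests how such a metric might look.

\begin{example}\label{ex:matrix}
Let $\tau(x)=x_1x_2^\T$ with $x_1,x_2\in\R^{n\times r}$ of rank $r<n$, and let $p=1$. Varying one factor sweeps out a subspace of $\R^{n\times n}$, and the two orthogonal projectors $\Pi_1,\Pi_2$ commute. Under the exact block diagonal metric, the nonzero eigenvalues of the Hessian are those of $\Pi_1+\Pi_2$, namely $1$ and $2$. The eigenvalue $2$ belongs to the directions $x_1Ox_2^\T$, which either factor can produce. Doubling the metric on these directions, in each factor, gives condition number one.
\end{example}

\paragraph{Contributions}
We extend this construction to every format and call the result the \emph{multiplicity metric}. In general the projectors do not commute. Theorem~\ref{thm:det} bounds the condition numbers of both block diagonal metrics, and the rate of ALS, by one quantity that measures the angles between pairs of subspaces.

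Our main result, Theorem~\ref{thm:main}, bounds this quantity for networks with Gaussian cores and positive weights on the bonds. The weights play the role of singular values. Let $D$ be the number of parameters and $\theta$ the \emph{cut ratio} of Definition~\ref{def:cut}. Suppose that
\[
\varepsilon\asymp\Delta^3\sqrt\theta\,\log^2D
\]
is small. Then, with high probability, the two metrics have condition numbers
\[
\kappa_\bd=(1+O(\varepsilon))K\qquad\text{and}\qquad\kappa_\new=1+O(\varepsilon).
\]
The smallest weights do not enter, and $K$ enters $\varepsilon$ only through $\Delta$, $\theta$ and $\log D$. For uniform weights and $\theta>1$, a diagonal block is singular at every point (Proposition~\ref{prop:nec}). Thus, for bounded $\Delta$ and up to a polylogarithmic factor in the mode sizes, the new metric is almost perfect at a typical point as soon as it exists. Table~\ref{tab} lists some cases. For a ring with arbitrary weights, $n\gtrsim r\log^4D$ suffices, far below the injective range $n\ge r^2$. Third-order CP is covered up to rank $n^2/\mathrm{polylog}(n)$.

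\begin{table}[htbp]
\centering\small
\caption{Cut ratios for mode size $n$ and bond dimension $r$; see Appendix~\ref{app:table}.}\label{tab}
\begin{tabular}{llll}
\toprule
Format & Weights & Cut ratio & Singular blocks if\\
\midrule
Any simple graph (TT, TR, PEPS) & arbitrary & $\theta\le r/n$ & $r>n$ (complete graphs)\\
TR of order $K$ & uniform & $\theta=r^{2/(K-1)}/n$ & $r^2>n^{K-1}$\\
PEPS on a torus with $K$ sites & uniform & $\theta=r^{4/(K-1)}/n$ & $r^4>n^{K-1}$\\
CP of order $K$ & arbitrary & $\theta=r^{1/(K-1)}/n$ & $r>n^{K-1}$\\
\bottomrule
\end{tabular}
\end{table}

Theorems~\ref{thm:comp} and~\ref{thm:conv} carry these bounds to completion from $O(\log D)^KD/\varepsilon^2$ entries and give an explicit basin of convergence. In particular, they supply the condition numbers for TR completion asked for in~\cite{GPY}, for Gaussian cores in the above range.

Several tools are borrowed. Weighting overlaps by their multiplicity is standard in domain decomposition~\cite{TW}. Spectral gaps and convergence of projection methods have been derived from pairwise angles in~\cite{FNW,Kassabov,Oppenheim}. Random networks with weighted bonds appear in~\cite{links}. Expansions of the doubled network were used for strongly injective PEPS in~\cite{Midha}, and for decay of correlations in unweighted Gaussian PEPS in~\cite{ChengBath}. We estimate the terms by the iterated Khintchine inequality, as presented in~\cite{BLNH}. The closest use of this technique is~\cite[\S9]{Xu}, where the Gram matrix of a random network is centered and decoupled to obtain thresholds for approximate isometry. The main new estimate here is~\eqref{eq:flat}. It bounds the interaction of two cores by a product of cut ratios of single cores, for all weights and all hypergraphs.

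\paragraph{Organization}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:metric} develops the new metric and its deterministic theory. Random networks and completion are treated in Sections~\ref{sec:random} and~\ref{sec:comp}, and Section~\ref{sec:concl} concludes.

\section{Optimization on tensor networks}\label{sec:prelim}
In this section, we define the formats and express condition numbers through subspaces. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the spectral norm of a matrix or operator. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are in decreasing order.

\subsection{Formats and gauge directions}
A \emph{format} consists of a vertex set $V=\{1,\dots,K\}$ with $K\ge2$, mode sizes $n_v\ge1$, and a finite family of \emph{bonds} $b\subseteq V$ with $|b|\ge2$ and dimensions $r_b$. Two vertices are \emph{adjacent} if they lie in a common bond. We assume that the resulting graph is connected and denote its maximum degree by $\Delta$.

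Let $\mathcal K_v:=\bigotimes_{b\ni v}\R^{r_b}$, and let $\M_v$ be the space of linear maps $\mathcal K_v\to\R^{n_v}$ with the Frobenius inner product. Put $D_v:=\dim\M_v$, $D:=\sum_vD_v$ and $N:=\prod_vn_v$. Each bond carries a unit vector $\lambda_b\in\R^{r_b}$ of positive \emph{weights}. The contraction is
\[
\tau(x):=(x_1\otimes\cdots\otimes x_K)\,\omega\in\R^N,\qquad
\omega:=\bigotimes_b\sum_{a=1}^{r_b}\lambda_b(a)\,\ve_a^{\otimes b}\in\bigotimes_v\mathcal K_v .
\]
A path gives TT, a cycle gives TR, a grid gives PEPS, and the single bond $b=V$ gives CP. Vertices with $n_v=1$ give the inner cores of Tucker-type formats.

Let $J_v=J_v(x):\M_v\to\R^N$ be the partial derivative of $\tau$, and let $J:=\mathrm D\tau(x)$. The diagonal blocks of the Euclidean Hessian of $\frac12\|\tau(x)-T\|^2$ are $J_v^*J_v$. They are positive definite precisely on the open set
\[
\M_*:=\{x\in\M:\ J_v(x)\text{ is injective for all }v\}.
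\]
Let $\V_v$ be the range of $J_v$ and $\V:=\sum_v\V_v$. Their orthogonal projectors are $\Pi_v$ and $P$.

For $u\ne v$, define $\G_{uv}:=\bigotimes_{b\ni u,v}\G_b$, where $\G_b$ consists of all $r_b\times r_b$ matrices if $|b|=2$, and of the diagonal ones if $|b|\ge3$. For nonadjacent vertices, $\G_{uv}=\R$. This algebra acts on both $\mathcal K_u$ and $\mathcal K_v$. Put
\[
m_{uv}:=\dim\G_{uv},\qquad \V_{uv}:=J_u(x_u\G_{uv}),
\]
and let $\Pi_{uv}$ be the orthogonal projector onto $\V_{uv}$.

\begin{lemma}\label{lem:gauge}
For $x\in\M_*$, it holds that $0\neq\tau(x)\in\V_{uv}=\V_{vu}\subseteq\V_u\cap\V_v$ and $\dim\V_{uv}=m_{uv}$.
\end{lemma}
\begin{proof}
Let $\Lambda:=\bigotimes_{b\ni u,v}\diag(\lambda_b)$. The map $O\mapsto O':=\Lambda O^\T\Lambda^{-1}$ is a bijection of $\G_{uv}$, and applying $O$ to $\omega$ at $u$ is the same as applying $O'$ at $v$. Hence $J_u(x_uO)=J_v(x_vO')$. If $x_uO=0$, then likewise $J_v(\xi O')=0$ for every $\xi\in\M_v$, so $O=0$. The choice $O=I$ gives $\tau(x)$.
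\end{proof}

The vectors with $x_uO$ in position $u$, $-x_vO'$ in position $v$ and zeros elsewhere lie in $\ker J$. We call them \emph{gauge directions}.

\subsection{Product metrics and condition numbers}
A \emph{product metric} has the form $g_x(\xi,\eta)=\sum_v\ip{\xi_v}{\mathcal H_v(x)\eta_v}$ with positive definite operators $\mathcal H_v(x)$. Let $L:=\mathrm{Proj}_\Omega/p$. At a point with $\tau(x)=T$, we have $\Hess_gf=\diag(\mathcal H_v)^{-1}J^*LJ$. Its nonzero eigenvalues are those of
\begin{equation}\label{eq:Bg}
B_g\,PLP,\qquad\text{where}\quad B_g:=\sum_vJ_v\mathcal H_v^{-1}J_v^* .
\end{equation}
The \emph{condition number} $\kappa_g$ is the ratio of the largest to the smallest nonzero eigenvalue. In all our upper bounds the kernel is spanned by the gauge directions, so only these are discarded.

Suppose that $\mathcal H_v=J_v^*W_vJ_v$, where $W_v$ is positive definite on $\V_v$ and zero on $\V_v^\perp$. With $\dagger$ denoting the pseudoinverse, we then have
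\begin{equation}\label{eq:grad}
B_g=\sum_vW_v^\dagger,\qquad J_v(\grad_gf(x))_v=W_v^\dagger L(\tau(x)-T).
\end{equation}
The \emph{exact block diagonal metric} of~\cite{GPY} is the case $W_v=\Pi_v$, so that $B_\bd=\sum_v\Pi_v$.

\section{Developing the multiplicity metric}\label{sec:metric}
We first define the metric and then bound its condition number by pairwise angles.

\subsection{A new block diagonal metric}
As in Example~\ref{ex:matrix}, we count a direction of the core $v$ once more for each other core that can produce it.

\begin{definition}[multiplicity metric]
For $x\in\M_*$, let
\begin{equation}\label{eq:new}
g_{\new,x}(\xi,\eta):=\sum_v\ip{J_v\xi_v}{W_vJ_v\eta_v},\qquad W_v:=\Pi_v+\sum_{u\ne v}\Pi_{uv}.
\end{equation}
\end{definition}

By Lemma~\ref{lem:gauge}, this is a smooth product metric on $\M_*$. Pulled back by $J_v$, the operator $\Pi_{uv}$ is the projection onto $x_v\G_{uv}$ that is orthogonal for the inner product $J_v^*J_v$. Hence the $v$-th term of~\eqref{eq:new} is determined by the core $x_v$ and the $v$-th diagonal block alone.

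For a ring, the correction acts on a subspace of dimension at most $2r^2$. In the basis of matrix units, each entry of its Gram matrix costs $O(r^2)$ operations once $x_v^\T x_v$ and the diagonal block are known. The extra cost is therefore $O(nr^4+r^6)$ per core. This is the order of the cost of forming and inverting the diagonal block itself.

The weights need not be known. Multiplying $x_v$ on the right by $\bigotimes_{b\ni v}\diag(\lambda_b)^{1/|b|}$ turns $\tau$ into the usual unweighted contraction. This linear change of variables preserves $\V_v$ and $\V_{uv}$, and hence both metrics and their gradient iterations.

\subsection{Condition numbers from pairwise angles}
Put $F_{uv}:=\Pi_u\Pi_v-\Pi_{uv}$. The operator $\Pi_u\Pi_v$ is the orthogonal sum of $\Pi_{uv}$ and the contraction $F_{uv}$, so
\begin{equation}\label{eq:cuv}
c_{uv}:=\|F_{uv}\|=\sigma_{m_{uv}+1}(\Pi_u\Pi_v).
\end{equation}
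We call $\gamma(x):=\max_u\sum_{v\ne u}c_{uv}$ the \emph{coupling} at $x$. The symmetric matrix $(c_{uv})$, with zero diagonal, has norm at most $\gamma(x)$.

\begin{theorem}\label{thm:det}
Let $x\in\M_*$ and $\gamma:=\gamma(x)<1$.
\begin{enumerate}
\item[(i)] The gauge directions span $\ker J$. Moreover, $(1-\gamma)P\preceq B_\bd\preceq KP$, and $K$ is an eigenvalue of $B_\bd$.
\item[(ii)] $\|B_\new-P\|\le\gamma/(1-\gamma)$.
\item[(iii)] $\|(I-\Pi_K)\cdots(I-\Pi_1)P\|\le\gamma/\sqrt{1-\gamma}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Q:\bigoplus_v\V_v\to\V$ be the summation map, so that $B_\bd=QQ^*$. The block operator $F=(F_{uv})$ on $\bigoplus_v\V_v$, with zero diagonal, has norm at most $\gamma$.

(i) Let $y=(y_v)$ be orthogonal to the images of all gauge directions under $\bigoplus_vJ_v$. Then $\Pi_{uv}y_u=\Pi_{uv}y_v$ for $u\ne v$, and
\[
\|Qy\|^2=\|y\|^2+\sum_{u\ne v}\|\Pi_{uv}y_u\|^2+\ip{y}{Fy}\ge(1-\gamma)\|y\|^2 .
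\]
This gives the kernel and the lower bound. The upper bound is clear, and $B_\bd\tau(x)=K\tau(x)$.

(ii) We work on $\V$ and put $W:=\bigoplus_vW_v\succeq I$. Since $\Pi_vB_\bd=W_v+\sum_{u\ne v}F_{vu}$, we obtain
\[
B_\new B_\bd=\sum_vW_v^\dagger\Pi_vB_\bd=B_\bd+QW^{-1}FQ^* .
\]
Thus $B_\new-I=(QW^{-1})F(Q^*B_\bd^{-1})$. Let $s$ be the norm of this operator. We have $\|QW^{-1}\|^2\le\|QW^{-1}Q^*\|=\|B_\new\|\le1+s$, and $\|Q^*B_\bd^{-1}\|^2\le1/(1-\gamma)$ by (i). Hence $s^2/(1+s)\le\gamma^2/(1-\gamma)$. The left side increases with $s$, and equality holds at $s=\gamma/(1-\gamma)$.

(iii) Let $y_0\in\V$, $z_j:=\Pi_jy_{j-1}$ and $y_j:=y_{j-1}-z_j$. Then $\sum_j\|z_j\|^2\le\|y_0\|^2$ and $\Pi_ky_k=0$. For $j>k$,
\[
\Pi_ky_j=(I-\Pi_{kj})\Pi_ky_{j-1}-F_{kj}z_j .
\]
It follows that $\|\Pi_ky_K\|\le\sum_{j>k}c_{kj}\|z_j\|$. By (i), $(1-\gamma)\|y_K\|^2\le\sum_k\|\Pi_ky_K\|^2\le\gamma^2\|y_0\|^2$.
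\end{proof}

For $p=1$ and $\gamma<1/2$, the theorem gives $\kappa_\bd\le K/(1-\gamma)$ and $\kappa_\new\le1/(1-2\gamma)$. Exact minimization over the core $v$ multiplies the residual by $I-\Pi_v$, so (iii) bounds the linearization of one ALS sweep.

\section{Application to random tensor networks}\label{sec:random}
In this section, the format and the weights are fixed. The cores $A_v\in\M_v$ have independent $\mathcal N(0,1/n_v)$ entries, $A:=(A_1,\dots,A_K)$ and $T:=\tau(A)$.

\subsection{The cut ratio and the main theorem}
The \emph{effective rank} of a bond is $\rho_b:=\|\lambda_b\|_\infty^{-2}\in[1,r_b]$. It equals $r_b$ for uniform weights.

\begin{definition}[cut ratio]\label{def:cut}
A set $R$ \emph{cuts} a bond if it contains some but not all of its vertices. For $u\in V$ and $R\subseteq V\setminus\{u\}$, let
\[
\varphi_u(R):=\frac{\prod_{b:\ u\in b\subseteq R\cup\{u\}}r_b}{\prod_{w\in R}n_w\ \prod_{b:\ u\notin b,\ R\text{ cuts }b}\rho_b},
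\qquad \theta:=\max_{u,\ R\ne\emptyset}\varphi_u(R)^{1/|R|}.
\]
\end{definition}

Thus $\varphi_u(R)$ compares the dimension that enters $R$ from $u$ with the effective dimension that can leave $R$.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, $q:=\lceil\log(2D/\delta)\rceil$ and $C_0:=2\cdot10^6$. Suppose that
\begin{equation}\label{eq:hyp}
C_0\,\Delta^3q^2\sqrt\theta\le\varepsilon\le1/20 .
\end{equation}
Then, with probability at least $1-\delta$, it holds that $A\in\M_*$ and $\gamma(A)\le\varepsilon$.
\end{theorem}

The proof has three steps. We expand the blocks $J_u^*J_v$ and bound each term. We then sum the expansion in a complex polydisc. Finally, we use the Schwarz lemma to show that each off-diagonal block is close to a matrix of rank $m_{uv}$. Condition~\eqref{eq:hyp} is assumed in the next two subsections.

\subsection{Expansion of the blocks}
Let $\Lambda_v:=\bigotimes_{b\ni v}\diag(\lambda_b)$. The rescaled derivative $\hat J_vX:=J_v(X\Lambda_v^{-1})$ has the same range as $J_v$. Let $Y_w:=A_w^\T A_w-I$, acting on the factor $\mathcal K_w$. This matrix need not be small in norm, because $A_w$ may have a large kernel. For $u,v\in V$, $X\in\M_u$ and $X'\in\M_v$, put
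\[
O(X,X'):=\begin{cases}(\Lambda_u^{-1}X^\T A_u)\otimes(A_v^\T X'\Lambda_v^{-1})&\text{on }\mathcal K_u\otimes\mathcal K_v,\text{ if }u\ne v,\\ \Lambda_u^{-1}X^\T X'\Lambda_u^{-1}&\text{on }\mathcal K_u,\text{ if }u=v.\end{cases}
\]
Define scalars $\nu(S)$ and, for $S\subseteq V\setminus\{u,v\}$, operators $H_S^{uv}:\M_v\to\M_u$ by
\[
\nu(S):=\Big\langle\omega,\prod_{w\in S}Y_w\,\omega\Big\rangle,\qquad
\ip{X}{H^{uv}_SX'}:=\Big\langle\omega,O(X,X')\prod_{w\in S}Y_w\,\omega\Big\rangle .
\]
For $z\in\mathbb C^V$, write $z^S:=\prod_{w\in S}z_w$ and
\[
Z_U(z):=\sum_{S\subseteq U}z^S\nu(S),\qquad H^{uv}(z):=\sum_{S\subseteq V\setminus\{u,v\}}z^SH_S^{uv}.
\]
These sums place $I+z_wY_w$ at each vertex $w$ concerned. In particular, $H^{uv}(\one)=\hat J_u^*\hat J_v$ at $x=A$. We use three consequences of the product form of $\omega$.
\begin{enumerate}
\item[(F1)] The functional $\ip{\omega}{\cdot\,\omega}$ is multiplicative on operators that act on disjoint, mutually nonadjacent vertex sets.
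\item[(F2)] For $M$ acting on $\mathcal K_u$, we have $\ip{\omega}{M\omega}=\tr(\Lambda_u^2M)$, and hence $H^{uu}_\emptyset=I$. Also $|\nu(S)|\le\|H^{uu}_S\|$ for $u\notin S$. Indeed, the matrices $X_j:=\ve_1\ve_j^\T\Lambda_u$ satisfy $\sum_jO(X_j,X_j)=I$ and $\sum_j\|X_j\|_\F^2=1$.
\item[(F3)] For $u\ne v$, we have $\rank H^{uv}_\emptyset\le m_{uv}$. Indeed, the bilinear form $\ip{\omega}{(M\otimes M')\omega}$ in operators $M$ on $\mathcal K_u$ and $M'$ on $\mathcal K_v$ is a tensor product over bonds. The factor of $b$ has rank $r_b^2$ if $b=\{u,v\}$, rank $r_b$ if $b\supsetneq\{u,v\}$, and rank one otherwise.
\end{enumerate}

\begin{lemma}\label{lem:chaos}
For $u,v\in V$ and $S\subseteq V\setminus\{u,v\}$, it holds that
\[
\big(\E\|H_S^{uv}\|^{2q}\big)^{1/(2q)}\le(7q\sqrt\theta)^{|S|}\cdot\begin{cases}3&\text{if }u=v,\\6q&\text{if }u\ne v.\end{cases}
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chaos}.
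\end{proof}

Summing this bound over all $S$ would lose a factor exponential in $K$. The next lemma cancels the distant terms by Dobrushin's induction~\cite{Dob}.

\begin{lemma}\label{lem:disc}
Let $\beta:=(1100\,\Delta q\sqrt\theta)^{-1}$. With probability at least $1-\delta$, the following hold for all $z$ with $\|z\|_\infty\le\beta$.
\begin{enumerate}
\item[(a)] For $w\in U\subsetneq V$, we have $Z_U(z)\ne0$ and $|Z_U(z)/Z_{U\setminus\{w\}}(z)-1|\le1/(3\Delta)$.
\item[(b)] For $u,v\in V$, the operator $\Phi^{uv}(z):=H^{uv}(z)/Z_{V\setminus\{u,v\}}(z)$ has norm at most $150q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $S\subseteq V\setminus\{u,v\}$ \emph{anchored} if each of its vertices is joined to $\{u,v\}$ by a path in $S\cup\{u,v\}$. A breadth-first search finds an anchored set of size $s$ after at most $\Delta(s+2)$ membership tests, of which $s$ succeed. So there are at most $\binom{\Delta(s+2)}s\le(9\Delta)^s$ such sets. Taking $u=v=w$, there are at most $(9\Delta)^{s-1}$ connected sets of size $s$ that contain $w$. Define
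\[
\Xi_{uv}:=\sum_{S\text{ anchored}}(e\beta)^{|S|}\|H^{uv}_S\|,\qquad
\Xi_w:=\sum_{\substack{w\in\Gamma\subsetneq V\\ \Gamma\text{ connected}}}(e\beta)^{|\Gamma|}|\nu(\Gamma)| .
\]
Note that $9\Delta\cdot e\beta\cdot7q\sqrt\theta\le1/6$. By Lemma~\ref{lem:chaos} and (F2), the $L^{2q}$ norms of these sums are at most $7.2q$ and $1/(15\Delta)$. By Markov's inequality, all the bounds $\Xi_{uv}\le20q$ and $\Xi_w\le1/(3\Delta)$ hold outside an event of probability $2K^2e^{-2q}\le\delta$. We assume them from now on.

Let $\Gamma^+$ be $\Gamma$ together with its neighbors, so that $|\Gamma^+|\le2\Delta|\Gamma|$. We prove (a) by induction on $|U|$, starting from $Z_\emptyset=1$. Sorting the sets $S\ni w$ by the component of $w$ and using (F1), we get
\[
Z_U-Z_{U\setminus\{w\}}=\sum_{\substack{w\in\Gamma\subseteq U\\\Gamma\text{ connected}}}z^\Gamma\nu(\Gamma)\,Z_{U\setminus\Gamma^+}.
\]
By induction, deleting a vertex from a proper subset of $U$ multiplies $|Z|$ by at most $1+1/(2\Delta)$. Hence $|Z_{U\setminus\Gamma^+}|\le e^{|\Gamma|}|Z_{U\setminus\{w\}}|$, and the right side has modulus at most $\Xi_w|Z_{U\setminus\{w\}}|$. This proves (a).

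Sorting the sets $S$ by their largest anchored subset gives, in the same way,
\[
H^{uv}(z)=\sum_{S\text{ anchored}}z^SH_S^{uv}\,Z_{V\setminus(S\cup\{u,v\})^+}(z).
\]
By (a), $\|\Phi^{uv}(z)\|\le e^2\,\Xi_{uv}\le150q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We work on the event of Lemma~\ref{lem:disc}. Write $Z_U:=Z_U(\one)$, which is positive by (a). By~\eqref{eq:hyp}, $\alpha:=300q/\beta\le\varepsilon/(6\Delta^2)$, and in particular $\beta\ge2\Delta$. The Schwarz lemma, applied to $\zeta\mapsto\Phi^{uv}(\zeta z)-H^{uv}_\emptyset$ on $|\zeta|\le\beta$, gives
\begin{equation}\label{eq:schwarz}
\|\Phi^{uv}(z)-H^{uv}_\emptyset\|\le\alpha\qquad\text{for }\|z\|_\infty\le1 .
\end{equation}
For $u=v$, this and (F2) yield
\begin{equation}\label{eq:diag}
\tfrac12Z_{V\setminus\{u\}}I\preceq\hat J_u^*\hat J_u\preceq\tfrac32Z_{V\setminus\{u\}}I,
\end{equation}
so $A\in\M_*$. For $u\ne v$, part (a) gives $Z_{V\setminus\{u\}}\ge\frac23Z_{V\setminus\{u,v\}}$, and the same holds for $v$. Therefore
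\[
\sigma_j(\Pi_u\Pi_v)\le\frac{\sigma_j(\hat J_u^*\hat J_v)}{\sigma_{\min}(\hat J_u)\,\sigma_{\min}(\hat J_v)}\le3\,\sigma_j(\Phi^{uv}(\one))\qquad\text{for all }j.
\]
By~\eqref{eq:cuv}, (F3) and~\eqref{eq:schwarz}, we obtain $c_{uv}\le3\alpha$.

For distant pairs we need decay, which we derive from the absence of zeros in the spirit of~\cite{Regts}. Let $u$ and $v$ be at distance $k\ge3$. Suppose that $z$ is supported on a set $S$ and that $S\cup\{u,v\}$ contains no path from $u$ to $v$. By (F1), $\ip{X}{H^{uv}(z)X'}$ is then a linear form in $X$ times a linear form in $X'$. Hence the exterior square $\wedge^2H^{uv}(z)$ vanishes. It follows that every monomial of the polynomial $\wedge^2H^{uv}$ involves at least $k-1$ variables.

The function $\zeta\mapsto\wedge^2\Phi^{uv}(\zeta\one)$ thus vanishes to order $k-1$ at zero, and it is bounded by $(150q)^2$ on $|\zeta|\le\beta$. Here $m_{uv}=1$ and $\sigma_1(\Pi_u\Pi_v)=1$. Since $\|{\wedge^2M}\|=\sigma_1(M)\sigma_2(M)$, the Schwarz lemma gives
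\[
c_{uv}=\sigma_1(\Pi_u\Pi_v)\,\sigma_2(\Pi_u\Pi_v)\le9\|{\wedge^2\Phi^{uv}(\one)}\|\le9(150q)^2\beta^{1-k}.
\]
At most $\Delta^2$ vertices are at distance one or two from $u$, and at most $\Delta^k$ are at distance $k$. Consequently,
\[
\gamma(A)\le3\alpha\Delta^2+9(150q)^2\sum_{k\ge3}\Delta^k\beta^{1-k}\le3\alpha\Delta^2+\tfrac92\alpha^2\Delta^3\le\varepsilon .
\]
This completes the proof.\qed

\subsection{Sharpness}
The converse is the elementary half of quantum max-flow/min-cut~\cite{Cui}, written for hypergraphs.

\begin{proposition}\label{prop:nec}
If $\theta>1$ for uniform weights, then $\M_*=\emptyset$.
\end{proposition}
\begin{proof}
Let $\varphi_u(R)>1$ and $x\in\M$. Let $E_1$ be the family of bonds with $u\in b\subseteq R\cup\{u\}$, and fix the index of every other bond at $u$ to be $1$. Contract the cores in $R$ along the bonds inside $R$. The result is a matrix whose columns are indexed by $E_1$. Its rows are indexed by the modes of $R$ and by the bonds that avoid $u$ and are cut by $R$. It has more columns than rows, so it has a null vector $h\ne0$.

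Let each row of $X\in\M_u$ equal $h$ at the fixed indices and zero elsewhere. No core outside $R\cup\{u\}$ depends on the indices of $E_1$. Hence $J_u(x)X=0$.
\end{proof}

Multiplying all mode sizes by $s$ divides $\theta$ by $s$. For uniform weights and fixed $\varepsilon$, Theorem~\ref{thm:main} is therefore sharp up to a factor $O(\Delta^6q^4)$ in the mode sizes. For other weights we do not claim that the condition is always necessary. However, the effective ranks cannot be replaced by the bond dimensions.

\begin{example}
Let $k$ be a large square and $m:=k^{3/2}$. Three cores $1,2,3$ of mode size one share a bond of dimension $k^2$. Each core $j$ is joined by a bond of dimension $m$ to a leaf $j'$ of mode size $k^2$. For uniform weights, every $\varphi_u(R)$ with $R\neq\emptyset$ is at most $k^{-1/2}$, so Theorem~\ref{thm:main} applies.

Now give the three leaf bonds weights proportional to $(1,\dots,1,t,\dots,t)$, with $k$ ones, and let $p=1$. We show that, almost surely, the infimum of $\kappa_g$ over \emph{all} product metrics tends to infinity as $t\to0$. A change of basis in the three modes alters $\kappa_g$ by a factor bounded independently of $t$ and $g$. So we may assume that the leaves are the inclusions $\R^m\to\R^{k^2}$.

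Then $\V_1=\R^m\otimes\mathcal L_t$ and $\V_{1'}\subseteq\R^{k^2}\otimes\mathcal L_t$, where the $k^2$-dimensional space $\mathcal L_t$ tends to $\R^k\otimes\R^k$. The other modes are similar. The limits of $\V_1,\V_2,\V_3$ span a space of dimension $3mk^2-2k^3$. For $t>0$, Lickteig's theorem~\cite{Lick} gives $\dim(\V_1+\V_2+\V_3)=3mk^2-2k^2$, which is larger. Choose a unit vector $y_t$ in this sum that is orthogonal to the three limits. Then $\|\Pi_{j'}y_t\|\le\|\Pi_jy_t\|\to0$. The $v$-th summand of $B_g$ in~\eqref{eq:Bg} is at most $\|B_g\|\Pi_v$, so $\kappa_g\ge1/\sum_v\|\Pi_vy_t\|^2\to\infty$.
\end{example}

\section{Application to tensor completion}\label{sec:comp}
In this section, each of the $N$ entries belongs to $\Omega$ with probability $p$, independently of the others and of $A$.

\subsection{Condition numbers}
\begin{theorem}\label{thm:comp}
Assume~\eqref{eq:hyp}, and assume that $p=1$ or $pN\ge10(9q)^KD/\varepsilon^2$. With probability at least $1-3\delta$, the gauge directions span the kernel of the Hessian of~\eqref{eq:problem} at $A$, and
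\[
\kappa_\new\le1+5\varepsilon,\qquad(1-4\varepsilon)K\le\kappa_\bd\le(1+4\varepsilon)K .
\]
\end{theorem}
\begin{proof}
We first show that, on the event of Lemma~\ref{lem:disc} and outside a further event of probability $2\delta$,
\begin{equation}\label{eq:rip}
\|PLP-P\|\le\varepsilon .
\end{equation}
This is trivial for $p=1$. Since $\E\hat J_v^*\hat J_v=H_\emptyset^{vv}=I$, symmetry gives $\E\|\hat J_v^*\ve_i\|_\F^2=D_v/N$ for every entry $i$. The vector $\hat J_v^*\ve_i$ is multilinear in $K-1$ independent Gaussian cores. We apply~\eqref{eq:nck} and bound each Schatten norm by the Frobenius norm. Markov's inequality then shows that
\[
\|\hat J_v^*\ve_i\|_\F^2\le e^{K+1}(2q)^{K-1}D_v/N\qquad\text{for all }v\text{ and }i,
\]
outside an event of probability $KNe^{-q(K+1)}\le\delta$. Here we used $KN\le D^{K+1}$.

Lemma~\ref{lem:disc}(a) gives $Z_{V\setminus\{v\}}\ge(2/3)^{K-1}$. By Theorem~\ref{thm:det}(i) and~\eqref{eq:diag},
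\[
\|P\ve_i\|^2\le2\sum_v\|\Pi_v\ve_i\|^2\le4(3/2)^{K-1}\sum_v\|\hat J_v^*\ve_i\|_\F^2\le\mu:=30(9q)^{K-1}D/N .
\]
Given $A$, the operator $PLP$ is a sum of independent positive semidefinite terms of norm at most $\mu/p$, and its mean is $P$. By the matrix Chernoff inequality~\cite[Theorem~1.1]{Tropp}, \eqref{eq:rip} fails with probability at most $2D\exp(-\varepsilon^2p/(3\mu))\le\delta$.

Now~\eqref{eq:Bg} and Theorems~\ref{thm:det} and~\ref{thm:main} give the kernel and the bounds
\[
\kappa_\new\le\frac{1+\varepsilon}{(1-\varepsilon)(1-2\varepsilon)},\qquad\kappa_\bd\le\frac{(1+\varepsilon)K}{(1-\varepsilon)^2}.
\]

For the lower bound, fix $u$. Definition~\ref{def:cut} gives $m_{uv}/D_u\le\varphi_v(\{u\})\le\theta<1/\Delta$. So there is a unit vector $y\in\V_u$ orthogonal to $\V_{uv}$ for every neighbor $v$. It is then orthogonal to $T$, and hence to all $\V_{uv}$. Thus $\ip{y}{B_\bd y}\le1+\sum_{v\ne u}c_{uv}^2\le1+\varepsilon^2$, and
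\[
\kappa_\bd\ge\frac{(1-\varepsilon)K}{(1+\varepsilon)(1+\varepsilon^2)}.
\]
The stated bounds follow from $\varepsilon\le1/20$.
\end{proof}

\subsection{RGD under the multiplicity metric}
Since all nonzero eigenvalues are close to one, Riemannian gradient descent (RGD) needs no line search. Consider
\begin{equation}\label{eq:rgd}
x^{(t+1)}=x^{(t)}-\grad_\new f(x^{(t)}).
\end{equation}
Write $|\xi|:=\sum_v\|\xi_v\|$ for the sum of the spectral norms of the blocks, and $\lambda_*:=\min_v\sigma_{\min}(\Lambda_v)$.

\begin{theorem}\label{thm:conv}
There is an absolute constant $c>0$ such that, under the assumptions of Theorem~\ref{thm:comp}, the following holds with probability at least $1-3\delta$. For every $x^{(0)}$ with $|x^{(0)}-A|\le c\,\varepsilon p^2\lambda_*/K^2$, the iteration~\eqref{eq:rgd} stays in $\M_*$, converges, and satisfies
\[
\|\tau(x^{(t)})-T\|\le\frac4p\,(5\varepsilon)^t\,\|\tau(x^{(0)})-T\|\qquad\text{for all }t\ge0 .
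\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The smallest weight affects the size of the basin but not the rate. The estimate concerns all entries of $T$, including the unobserved ones.

\section{Conclusions and future works}\label{sec:concl}
For typical tensor networks that satisfy the cut condition, the coupling between different cores is, up to a small error, the coupling forced by gauge invariance. That coupling can be read off from the diagonal blocks. This determines the condition number of the exact block diagonal metric and yields a product metric with condition number $1+o(1)$.

The results are local and do not provide an initialization. The weights are fixed before the cores are drawn, the sample size is exponential in $K$, and the constants are far from practical values. We report no numerical experiments. Natural next steps are to remove the logarithms from~\eqref{eq:hyp}, so as to reach bounded mode sizes, and to treat non-Gaussian cores.

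\appendix
\section{Computational details in Table~\ref{tab}}\label{app:table}
In a simple graph, each vertex of $R$ is joined to $u$ by at most one bond. Since $\rho_b\ge1$, we get $\varphi_u(R)\le(r/n)^{|R|}$.

Cycles, square tori and complete graphs are $\Delta$-regular, and every nonempty proper vertex set is left by at least $\Delta$ edges. For uniform weights, $\varphi_u(R)=r^{\Delta-j}/n^{|R|}$, where $j$ is the number of edges that leave $R\cup\{u\}$. This is at most $n^{-|R|}$ unless $R=V\setminus\{u\}$, in which case it equals $r^\Delta/n^{K-1}$.

For CP, the only bond contains $u$. Hence $\varphi_u(R)=n^{-|R|}$ unless $R=V\setminus\{u\}$, in which case it equals $r/n^{K-1}$. The last column of the table follows from Proposition~\ref{prop:nec}.

\section{Proof of Lemma~\ref{lem:chaos}}\label{app:chaos}
\paragraph{Step 1: the Khintchine inequality}
Let $\|\cdot\|_{2q}$ be the Schatten norm. For real matrices $M_j$ and independent standard Gaussians $g_j$, the noncommutative Khintchine inequality states that
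\[
\E\Big\|\sum_jg_jM_j\Big\|_{2q}^{2q}\le\frac{(2q)^q}2\Big(\tr\Big(\sum_jM_jM_j^\T\Big)^q+\tr\Big(\sum_jM_j^\T M_j\Big)^q\Big).
\]
This is~\cite[Theorem~3.2]{vH} applied to the symmetric dilation. The two traces are the $2q$-th powers of the Schatten norms of the block row and the block column formed by the $M_j$.

Let $M$ be a matrix that is multilinear in $k$ independent standard Gaussian vectors. Applying the inequality to one vector at a time gives
\begin{equation}\label{eq:nck}
\big(\E\|M\|_{2q}^{2q}\big)^{1/(2q)}\le(2q)^{k/2}\max_{\mathcal F}\|\mathcal F\|_{2q}.
\end{equation}
Here $\mathcal F$ runs over the $2^k$ \emph{flattenings} of the coefficient tensor, in which the index of each Gaussian vector is added to either the row index or the column index.

\paragraph{Step 2: decoupling}
Let $\tilde A_w$ be an independent copy of $A_w$, and put $G_w:=(A_w+\tilde A_w)/\sqrt2$ and $G_w':=(A_w-\tilde A_w)/\sqrt2$. These two matrices are independent copies of $A_w$, and
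\[
Y_w=\E\big[G_w^\T G_w'+(G_w')^\T G_w\mid A_w\big].
\]
By Jensen's inequality and the triangle inequality, we may replace $Y_w$ by $G_w^\T G_w'$ for all $w\in S$, at the cost of a factor $2^{|S|}$ in the $L^{2q}$ norm.

Put $\bar S:=S\cup\{u,v\}$, $G_u:=X$ and $G_v':=X'$. If $u\ne v$, put also $G_v:=A_v$ and $G_u':=A_u$. We call $G_w,G_w'$, for $w\in\bar S$, the \emph{nodes}. The decoupled bilinear form is a sum of products of one entry from each node. We call each summation index a \emph{wire}. After the Gaussian entries are normalized to unit variance, each wire carries a vector $\psi$ of coefficients, as follows. The bracket $[\cdot]$ is $1$ for a true statement and $0$ otherwise, and powers of $\lambda_b$ are entrywise.
\begin{itemize}
\item The mode index of $w\in\bar S$ joins $G_w$ and $G_w'$. Its coefficient is $n_w^{-j/2}$, where $j$ is the number of Gaussian nodes among these two.
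\item A bond $b\subseteq\bar S$ has two wires. The first joins the $G_w$ with $w\in b$ and has $\psi=\lambda_b^{[u\notin b]}$. The second joins the $G_w'$ with $w\in b$ and has $\psi=\lambda_b^{[v\notin b]}$.
\item A bond cut by $\bar S$ has one wire, because the identity at an outside vertex equates its two indices. This wire joins all nodes of $b\cap\bar S$ and has $\psi=\lambda_b^{[u\notin b]+[v\notin b]}$.
\end{itemize}
A bond disjoint from $\bar S$ gives the factor $\|\lambda_b\|^2=1$.

\paragraph{Step 3: the flattenings}
A flattening declares each node a row node or a column node, with $X$ a row node and $X'$ a column node. A wire is \emph{split} if it joins nodes of both kinds. The flattening is a tensor product over the wires. A wire contributes the factor $\|\psi\|_\infty^2$ to $\|\mathcal F\|^2$ if it is split, and the factor $\|\psi\|^2$ otherwise.

Let $R$ be the set of $w\in\bar S\setminus\{u\}$ that have a row node. Let $R'$ be the set of $w\in\bar S\setminus\{v\}$ that have a column node. We claim that
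\begin{equation}\label{eq:flat}
\|\mathcal F\|^2\le\varphi_u(R)\,\varphi_v(R').
\end{equation}
The mode wire of $w$ contributes exactly $n_w^{-[w\in R]-[w\in R']}$, which matches the right side. Let $f_b,f_b'\in\{r_b,1,1/\rho_b\}$ be the factors of the bond $b$ in $\varphi_u(R)$ and $\varphi_v(R')$. It remains to check that $b$ contributes at most $f_bf_b'$. The case $v\in b$, $u\notin b$ is symmetric to the case $u\in b$, $v\notin b$ and is omitted.

Suppose first that $\bar S$ cuts $b$. Then $f_b=1/\rho_b$ if $u\notin b$ and the wire has a row node, and $f_b=1$ otherwise. The same holds for $f'_b$, with $v$ and column nodes.
\begin{itemize}
\item If $u,v\in b$, the wire is split and contributes $1$.
\item If $u\in b$ and $v\notin b$, it contributes $1/\rho_b$ if it has a column node, and $1$ otherwise.
\item If $u,v\notin b$, it contributes $1/\rho_b^2$ if it is split, and $\sum_a\lambda_b(a)^4\le1/\rho_b$ otherwise.
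\end{itemize}
In each case the contribution is at most $f_bf_b'$.

Suppose next that $b\subseteq\bar S$. If $u\in b$, the first wire contributes at most $f_b$. Indeed, it contributes $1\le f_b$ when split. Otherwise all its nodes are row nodes, and it contributes $r_b=f_b$. Likewise, the second wire contributes at most $f_b'$ if $v\in b$.
\begin{itemize}
\item If $u,v\in b$, this proves the bound.
\item If $u\in b$ and $v\notin b$, the second wire contributes at most $f_b'$ unless it is unsplit and $f_b'=1/\rho_b$. In that situation, $b$ has a vertex with two row nodes and a vertex with a column node. So all $G_w'$ with $w\in b$ are row nodes, and some $G_w$ with $w\in b$ is a column node. Then $f_b=r_b$ and the first wire is split. The total contribution is $1\le r_b/\rho_b$.
\item If $u,v\notin b$, each wire contributes $1/\rho_b$ if split and $1$ otherwise. If $f_b<1$, then $b$ has a vertex with two column nodes and a vertex with a row node, so at least one wire is split. The same conclusion holds if $f_b'<1$. If both are less than one, then $b$ has a vertex with two column nodes and a vertex with two row nodes, so both wires are split.
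\end{itemize}
This proves~\eqref{eq:flat}. Since $S\subseteq R\cup R'$ and $\theta\le1$, it follows that $\|\mathcal F\|\le\theta^{|S|/2}$.

\paragraph{Step 4: conclusion}
The matrix $\mathcal F$ has $\prod_{w\in\bar S}D_w^2$ entries, so its rank is at most $D^{|S|+2}\le e^{q(|S|+2)}$. Hence $\|\mathcal F\|_{2q}\le e^{(|S|+2)/2}\theta^{|S|/2}$. There are $2|S|+2[u\ne v]$ Gaussian nodes. By~\eqref{eq:nck} and Step~2,
\[
\big(\E\|H^{uv}_S\|^{2q}\big)^{1/(2q)}\le e\,(2q)^{[u\ne v]}\big(4\sqrt e\,q\sqrt\theta\big)^{|S|}.
\]
The lemma follows from $e<3$ and $4\sqrt e<7$.\qed

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
We work on the event where Lemma~\ref{lem:disc} and~\eqref{eq:rip} hold. The letter $C$ denotes absolute constants.

\paragraph{Step 1: stability}
Replace $A_w$ by an arbitrary $\xi_w$ for all $w$ in a set $S\subseteq V\setminus\{u\}$. Let $z$ be the indicator vector of $V\setminus S$. At the new point, \eqref{eq:schwarz} and Lemma~\ref{lem:disc}(a) give
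\begin{equation}\label{eq:multi}
\|\hat J_u\|^2\le\|H^{uu}(z)\|\prod_{w\in S}\|\xi_w\|^2\le(3/2)^{|S|+1}Z_{V\setminus\{u\}}\prod_{w\in S}\|\xi_w\|^2 .
\end{equation}
Moreover, $T=\hat J_u(A)(A_u\Lambda_u)$ and $\|A_u\Lambda_u\|_\F^2=Z_{\{u\}}\in[2/3,4/3]$. By~\eqref{eq:diag}, $\|T\|^2/Z_{V\setminus\{u\}}\in[1/3,2]$.

Dividing $\tau$ and $T$ by a constant does not change~\eqref{eq:rgd}, so we normalize $\|T\|=1$. The singular values of $\hat J_u(A)$ then lie in $[1/2,3]$. Expanding the multilinear map $x\mapsto\hat J_u(x)$ around $A$ and using~\eqref{eq:multi}, we see that its derivative in a direction $\xi$ has norm at most $C|\xi|\exp(2|x-A|)$. Thus $\hat J_u$ is $C$-Lipschitz for the norm $|\cdot|$ on the unit ball around $A$.

Let $\mathcal U:=\{x:|x-A|\le\ell_1\}$, where $\ell_1:=c_1\varepsilon p/K$ and $c_1$ is a small absolute constant. On $\mathcal U$ we have $\sigma_{\min}(\hat J_u)\ge1/4$. So $\mathcal U\subseteq\M_*$, and each $\Pi_u$ is $C$-Lipschitz there. By~\eqref{eq:cuv}, so is each $c_{uv}$, and therefore $\gamma\le2\varepsilon$ on $\mathcal U$.

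By Theorem~\ref{thm:det}(i), $\|B_\bd^\dagger\|\le2$ on $\mathcal U$. For two points of $\mathcal U$, distinguished by a prime,
\[
(I-P')P=(I-P')(B_\bd-B_\bd')B_\bd^\dagger,
\]
and the same holds with the points exchanged. Hence $P$ is $CK$-Lipschitz. Since $\|L-I\|\le1/p$, \eqref{eq:rip} gives $\|PLP-P\|\le2\varepsilon$ on $\mathcal U$. With Theorem~\ref{thm:det}(ii), we obtain
\begin{equation}\label{eq:contr}
\|P-PLP\,B_\new\|\le\frac{4\varepsilon}{1-2\varepsilon}\le4.5\,\varepsilon\qquad\text{on }\mathcal U .
\end{equation}

\paragraph{Step 2: contraction}
A subscript $t$ means evaluation at $x^{(t)}$. Put $y_t:=\tau(x^{(t)})-T$, $d_t:=P_tLy_t$ and $\eta:=x^{(t+1)}-x^{(t)}$. Let $x^{(t)}\in\mathcal U$. By~\eqref{eq:grad}, $\hat J_v(\eta_v\Lambda_v)=-W_v^\dagger d_t$. Since $\sum_v\|W_v^\dagger d_t\|^2\le\ip{d_t}{B_\new d_t}\le2\|d_t\|^2$, we get
\begin{equation}\label{eq:step}
\sum_v\|\eta_v\Lambda_v\|_\F\le C\sqrt K\|d_t\|,\qquad|\eta|\le C\sqrt K\|d_t\|/\lambda_* .
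\end{equation}
If also $x^{(t+1)}\in\mathcal U$, the Lipschitz bound on $\hat J_v$ yields
\[
y_{t+1}=y_t-B_\new d_t+h_t,\qquad\|h_t\|\le C|\eta|\sqrt K\|d_t\| .
\]
In particular, $\|y_{t+1}-y_t\|\le3\|d_t\|$ when $c_1$ is small. Moreover,
\[
d_{t+1}=(P_t-P_tLP_tB_\new)d_t+P_tLh_t+(P_{t+1}-P_t)Ly_{t+1}.
\]
By~\eqref{eq:contr} and~\eqref{eq:step},
\begin{equation}\label{eq:rec}
\|d_{t+1}\|\le\Big(4.5\,\varepsilon+\frac{CK^{3/2}}{p\lambda_*}\big(\|d_t\|+\|y_{t+1}\|\big)\Big)\|d_t\| .
\end{equation}

Let $\ell_0:=c\,\varepsilon p^2\lambda_*/K^2$ be the initial radius. Since $\|\Lambda_v\|_\F=1$, we have $\|y_0\|\le C\ell_0$, and $\|d_0\|\le\|y_0\|/p$. Suppose that $x^{(s)}\in\mathcal U$ and $\|d_s\|\le(5\varepsilon)^s\|d_0\|$ for all $s\le t$. For small $c$, \eqref{eq:step} gives
\[
|x^{(t+1)}-A|\le C\sqrt K\,\ell_0/(p\lambda_*)\le\ell_1 .
\]
Then $\|y_{t+1}\|\le C\ell_0/p$, and~\eqref{eq:rec} gives $\|d_{t+1}\|\le5\varepsilon\|d_t\|$. This closes the induction. The iterates therefore converge, uniformly in $x^{(0)}$, to a point $x^{(\infty)}\in\mathcal U$ at which $PL(\tau-T)=0$. Such a point is a critical point of $f$.

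\paragraph{Step 3: the limit}
By uniform convergence, $x^{(\infty)}$ depends continuously on $x^{(0)}$, and it equals $A$ for $x^{(0)}=A$. So it lies in the connected component of $A$ in the set of critical points of $f$ in $\mathcal U$. This set is semialgebraic. Hence $A$ and $x^{(\infty)}$ are joined within it by a continuous path that is smooth except at finitely many points~\cite[Chapter~2]{BCR}.

Along this path $f$ is constant, and thus zero. Therefore $LJ\dot x=0$. Since $PLP$ is injective on $\V$, we get $J\dot x=0$, so $\tau(x^{(\infty)})=T$. Finally,
\[
\|y_t\|\le3\sum_{s\ge t}\|d_s\|\le4(5\varepsilon)^t\|y_0\|/p ,
\]
which is the claimed estimate.\qed

\begin{thebibliography}{99}\small
\bibitem{AGJ} A. Anandkumar, R. Ge, and M. Janzamin, \emph{Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates}, arXiv:1402.5180.
\bibitem{BLNH} A. S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac, and R. van Handel, \emph{Matrix chaos inequalities and chaos of combinatorial type}, arXiv:2412.18468.
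\bibitem{BDG} A. Bernardi, C. De Lazzari, and F. Gesmundo, \emph{Dimension of tensor network varieties}, arXiv:2101.03148.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{Cai} J.-F. Cai, W. Huang, H. Wang, and K. Wei, \emph{Tensor completion via tensor train based low-rank quotient geometry under a preconditioned metric}, arXiv:2209.04786.
\bibitem{links} N. Cheng, C. Lancien, G. Penington, M. Walter, and F. Witteveen, \emph{Random tensor networks with non-trivial links}, Ann. Henri Poincar\'e, 25 (2024).
\bibitem{ChengBath} S. Cheng, \emph{Bath-induced locality in random projected entangled pair states: classical simulability, sampling, and the sign problem}, arXiv:2612.16862.
\bibitem{ChengWGS} S. Cheng, \emph{Beyond bond gauge: exact tensor-network tangent spaces at weighted graph states}, arXiv:2609.30066.
\bibitem{Cui} S. X. Cui, M. H. Freedman, O. Sattath, R. Stong, and G. Minton, \emph{Quantum max-flow/min-cut}, J. Math. Phys., 57 (2016).
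\bibitem{Dob} R. L. Dobrushin, \emph{Estimates of semi-invariants for the Ising model at low temperatures}, Amer. Math. Soc. Transl. Ser. 2, 177 (1996).
\bibitem{Dong} S. Dong, B. Gao, Y. Guan, and F. Glineur, \emph{New Riemannian preconditioned algorithms for tensor completion via polyadic decomposition}, SIAM J. Matrix Anal. Appl., 43 (2022).
\bibitem{FNW} M. Fannes, B. Nachtergaele, and R. F. Werner, \emph{Finitely correlated states on quantum spin chains}, Comm. Math. Phys., 144 (1992).
\bibitem{GPY} B. Gao, R. Peng, and Y.-x. Yuan, \emph{Optimization on product manifolds under a preconditioned metric}, arXiv:2306.08873.
\bibitem{GPYquot} B. Gao, R. Peng, and Y.-x. Yuan, \emph{Quotient geometry of tensor ring decomposition}, arXiv:2601.21874.
\bibitem{GPYring} B. Gao, R. Peng, and Y.-x. Yuan, \emph{Riemannian preconditioned algorithms for tensor completion via tensor ring decomposition}, arXiv:2302.14456.
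\bibitem{vH} R. van Handel, \emph{Structured random matrices}, in Convexity and Concentration, Springer, 2017.
\bibitem{Hu} N. Hu, M. A. Iwen, D. Needell, and R. Wang, \emph{Convergence of the alternating least squares algorithm for CP tensor decompositions}, arXiv:2505.14037.
\bibitem{Kassabov} M. Kassabov, \emph{Subspace arrangements and property T}, Groups Geom. Dyn., 5 (2011).
\bibitem{Lick} T. Lickteig, \emph{Typical tensorial rank}, Linear Algebra Appl., 69 (1985).
\bibitem{LOV} C. Lubich, I. V. Oseledets, and B. Vandereycken, \emph{Time integration of tensor trains}, SIAM J. Numer. Anal., 53 (2015).
\bibitem{Midha} S. Midha, Y. F. Zhang, D. Malz, D. A. Abanin, and S. Gopalakrishnan, \emph{Algorithmic locality of quantum tensor network belief propagation}, arXiv:2604.21919.
\bibitem{Oppenheim} I. Oppenheim, \emph{Angle criteria for uniform convergence of averaged projections and cyclic or random products of projections}, arXiv:1605.00220.
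\bibitem{Regts} G. Regts, \emph{Absence of zeros implies strong spatial mixing}, Probab. Theory Related Fields, 186 (2023).
\bibitem{Tong1} T. Tong, C. Ma, and Y. Chi, \emph{Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent}, J. Mach. Learn. Res., 22 (2021).
\bibitem{Tong2} T. Tong, C. Ma, A. Prater-Bennette, E. Tripp, and Y. Chi, \emph{Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements}, J. Mach. Learn. Res., 23 (2022).
\bibitem{TW} A. Toselli and O. Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.
\bibitem{Tropp} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012).
\bibitem{Usch} A. Uschmajew, \emph{Local convergence of the alternating least squares algorithm for canonical tensor approximation}, SIAM J. Matrix Anal. Appl., 33 (2012).
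\bibitem{Xu} H. Xu, S. Fu, Y. Qiao, and D. Tao, \emph{Sharp norms from finite structure: graph matrices and structured chaoses}, arXiv:2609.14266.
\end{thebibliography}
\end{document}
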